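\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}
\newtheorem*{claim}{Claim}

\newcommand{\sagg}{$\sigma$-AGG}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ext}{\operatorname{extend}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\User}{\mathit{User}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Likes}{\mathit{Likes}}
\newcommand{\Shares}{\mathit{Shares}}

\title{Relational $\sigma$-Separation:\\ Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relational causal model describes infinitely many ground graphs, and a lifted representation is meant to answer separation queries for all of them at once. The main theorem of Ahsan, Arbour and Zheleva (2022) states that the $\sigma$-abstract ground graph (\sagg) does so soundly and completely, even in the presence of cycles. We show that both directions are false under the assumptions of that paper, so the theorem has no proof at full strength. We then derive two corrected statements from one elementary lemma on quotients of directed graphs. The original statement holds for entity attributes over a single many-to-many binary relationship. For arbitrary schemas we introduce the \emph{type graph}. It is sound for every model, and it is complete when each dependency has at most four hops or repeats no class. Neither result restricts the number or the length of cycles.
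\end{abstract}

\noindent\textbf{Keywords:} Lifted Representation, $\sigma$-Separation, Relational Causal Model

\section{Introduction}

Feedback is common among connected units. A user's opinion shapes the response to a post, for instance, and that response shapes the opinions of the users who see it. Relational causal models describe such systems by a template, which unrolls into a different \emph{ground graph} on each network. An independence follows from the template only if it holds on every network, so it is useful to have one graph on which this can be tested. \citet{maier} proposed the abstract ground graph (AGG) for acyclic models. \citet{ahsan22} carried the construction over to cyclic models. Their Theorem~5 asserts that $\sigma$-separation in the resulting \sagg{} is equivalent to $\sigma$-separation in all ground graphs.

Consider users who can like and share posts. Each post has three attributes forming a chain $X\to Z\to Y$, and posts do not affect one another. Among the posts that a user likes, $Z$ clearly separates $X$ from $Y$. The \sagg{} reports otherwise. A liked post may also be a shared post, so its attribute $Z$ is represented by two different relational variables, and the query conditions on only one of them.

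In this work, we look for a simple proof of the equivalence. The example shows that the statement must be changed first, and \emph{our positive results are therefore not the published theorem at full strength}. We prove that the published theorem fails in both directions (Propositions~\ref{prop:incomplete} and~\ref{prop:unsound}). We prove it for the unmodified \sagg{} in the two-class setting of users and posts, with dependencies of any length (Theorem~\ref{thm:bip}). Finally, we replace overlapping relational variables by disjoint types. This restores the equivalence for all schemas, cardinalities, perspectives and hop thresholds, under a condition on dependency paths that is needed only for completeness (Theorem~\ref{thm:main}).

Both theorems are proved in the same way. For soundness we project an open walk to the lifted graph. For completeness we pull it back to a finite symmetric skeleton, where cycles close up because every symmetry has finite order. The proofs use no earlier results.

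\section{Related Work}

\citet{maier} defined the AGG and stated that it is sound and complete for relational $d$-separation. \citet{lee} revised its intersection variables and edges, and refuted completeness with a schema in which every cardinality is \textsc{one}. Theirs is the closest precedent for our counterexamples. \citet{ahsan22} introduced a minimum-degree assumption to exclude that example, and later studied the learning of cyclic models \citep{ahsan23}. Our examples are many-to-many and meet the degree assumption. We know of no earlier counterexample to soundness, which Lee and Honavar retain. The recent framework of \citet{ejaz} addresses identification across skeletons and assumes acyclic ground graphs.

A separate line of research merges the nodes of a graph into clusters. \citet[Lemma~3]{wahl}, extending \citet{anand}, showed that $\sigma$-separation of clusters implies $\sigma$-separation of their members. Part~(a) of our Lemma~\ref{lem:quotient} is their argument. \citet{ferreira} also proved completeness for cyclic cluster graphs. There the witness may be any graph compatible with the clusters, whereas here it must be a ground graph of a fixed model.

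Two further ideas are borrowed. Orbits of automorphism groups are a standard tool of lifted inference \citep{niepert,bui}. The skeleton built for Theorem~\ref{thm:main}, in which each item carries a named copy of its closure, is modeled on constructions that extend partial automorphisms of structures with unary functions \citep{evans}.

\section{Preliminaries}

This section fixes the definitions and states the claim under study.

\subsection{Directed Cyclic Graphs and $\sigma$-separation}

Directed graphs may be infinite and may have cycles and loops. A \emph{walk} may traverse edges in either direction, and a \emph{path} is a walk with no repeated node. A \emph{collider} is an inner position of a walk into which both adjacent edges point. We write $u\reach v$ if there is a directed walk, possibly of length zero, from $u$ to $v$.

\begin{definition}[$\sigma$-separation; \citealp{forre}]
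A walk is \emph{open} given a set of nodes $C$ if
\begin{enumerate}
\item[(O1)] neither of its ends is in $C$,
\item[(O2)] each collider $v$ satisfies $v\reach c$ for some $c\in C$, and
\item[(O3)] each of its edges $u\to v$ with $u\in C$ satisfies $v\reach u$.
\end{enumerate}
Two sets are \emph{$\sigma$-connected} given $C$ if an open path joins them, and \emph{$\sigma$-separated} by $C$ otherwise.
\end{definition}

Condition (O3) is the usual rule that a conditioned non-collider may point only into its own strongly connected component. Open walks can be used in place of open paths. This is well known, and Appendix~\ref{app:walk} gives the short proof. A \emph{certificate} is an open walk together with the directed walks required by (O2) and (O3). It forms a finite connected subgraph. Note that adding edges to a graph leaves an open walk open.

\subsection{Relational Causal Models (RCM)}

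We use the definitions of \citet{maier}, on which the \sagg{} is based. A \emph{schema} has finitely many entity classes, relationship classes and attributes. Each relationship class $R$ is a tuple of distinct entity classes $E$, each with a cardinality $\mathit{card}(R,E)$ of \textsc{one} or \textsc{many}. A \emph{skeleton} consists of finitely many entities and, for each $R$, a set of tuples of entities called the instances of $R$. If $\mathit{card}(R,E)$ is \textsc{one}, an entity of class $E$ lies in at most one instance of $R$. Entities and relationship instances are \emph{items}, and an instance is \emph{adjacent} to its entities.

A \emph{relational path} $P=[I_0,\dots,I_m]$ with $m$ \emph{hops} alternates between entity classes and relationship classes containing them. The pattern $[E,R,E]$ is forbidden, and $[R,E,R]$ requires cardinality \textsc{many}. For an item $b$ of class $I_0$, the \emph{terminal set} $P|_b$ is given by $[I_0]|_b=\{b\}$ and the bridge-burning rule
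\begin{equation}\label{eq:burn}
i\in P|_b\iff
\begin{cases}
i\text{ has class }I_m\text{ and is adjacent to an item of }[I_0,\dots,I_{m-1}]|_b,\\
\text{and }i\notin Q|_b\text{ for every proper prefix }Q\text{ of }P.
\end{cases}
\end{equation}
A \emph{relational variable} $P.X$ pairs $P$ with an attribute of $I_m$, and $I_0$ is its \emph{perspective}. A \emph{model} is a schema with a set of \emph{dependencies} $D.X\to[I].Y$, where $D$ is a relational path starting at $I$.

\subsection{Ground Graph and $\sigma$-Abstract Ground Graph}

Fix a model and a perspective $B$. The \emph{ground graph} $GG_s$ of a skeleton $s$ has a node $i.X$ for each item $i$ and each attribute $X$ of its class. It has an edge $x.X\to y.Y$ whenever $x\in D|_y$ for a dependency $D.X\to[I].Y$. For a set $\bm W$ of relational variables, put $\bm W|_b=\{i.X: P.X\in\bm W,\ i\in P|_b\}$.

For $Q=[Q_0,\dots,Q_q]$ and $D=[D_0,\dots,D_d]$, the set $\ext(Q,D)$ consists of the valid relational paths
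\[
[Q_0,\dots,Q_{q-k},D_{k+1},\dots,D_d],\qquad 0\le k\le\min(q,d),\quad Q_{q-j}=D_j\text{ for }0\le j\le k.
\]
The \sagg{} with hop threshold $h\le\infty$ has a node for each relational variable with perspective $B$ and at most $h$ hops. It also has an \emph{intersection variable} $P.X\cap P'.X$ for each pair of these whose terminal sets meet for some skeleton and base. There is an edge $P.X\to Q.Y$ when $P\in\ext(Q,D)$ for a dependency $D.X\to[I].Y$. An intersection variable inherits the edges between either of its constituents and relational variables. No edge joins two intersection variables \citep[Definition~7]{ahsan22}. The set $\overline{\bm W}$ consists of $\bm W$ and all intersection variables with a constituent in $\bm W$.

\subsection{Relational $\sigma$-separation}

\citet{ahsan22} restrict skeletons by the following assumption, which is their A\,3.

\begin{assumption}\label{asm:degree}
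Every entity has at least two neighboring entities.
\end{assumption}

Call a skeleton \emph{admissible} if it satisfies A\,\ref{asm:degree}. Our propositions and theorems hold, with the same proofs, if all skeletons are declared admissible. Sets $\bm X$ and $\bm Y$ of relational variables are \emph{relationally $\sigma$-separated} by $\bm Z$ if $\bm Z|_b$ $\sigma$-separates $\bm X|_b$ from $\bm Y|_b$ in $GG_s$ for every admissible $s$ and every item $b$ of class $B$.

\begin{claim}[\citealp{ahsan22}, Theorem 5]
$\overline{\bm X}$ and $\overline{\bm Y}$ are $\sigma$-separated by $\overline{\bm Z}$ in the \sagg{} if and only if $\bm X$ and $\bm Y$ are relationally $\sigma$-separated by $\bm Z$.
\end{claim}

\emph{Soundness} is the ``only if'' direction and \emph{completeness} is the ``if'' direction. That paper also assumes $\sigma$-faithfulness and the absence of unobserved confounders. Our models have no unobserved variables, and faithfulness constrains a distribution, which appears on neither side of the Claim.

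\section{Lifting Relational Systems With Cycles}

We first refute the Claim, then define the corrected representation, and then prove the two theorems.

\subsection{Failure of the $\sigma$-Abstract Ground Graph}\label{sec:counter}

Take entity classes $\User$ and $\Post$, joined by many-to-many relationships $\Likes$ and $\Shares$. Let $B=\User$, let $2\le h\le\infty$, and put
\[
L=[\User,\Likes,\Post],\qquad S=[\User,\Shares,\Post].
\]
Let $s_0$ be the admissible skeleton in which each of two users likes and shares each of two posts.

\begin{proposition}\label{prop:incomplete}
The \sagg{} is not complete for relational $\sigma$-separation.
\end{proposition}

\begin{proof}
Take the dependencies $[\Post].X\to[\Post].Z$ and $[\Post].Z\to[\Post].Y$, and the query $\bm X=\{L.X\}$, $\bm Y=\{L.Y\}$, $\bm Z=\{L.Z\}$. Every ground graph is a disjoint union of chains $i.X\to i.Z\to i.Y$. If $i.X\in\bm X|_b$, then $i.Z\in\bm Z|_b$ blocks the chain. So relational $\sigma$-separation holds.

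The terminal sets of $L$ and $S$ meet in $s_0$. Hence the \sagg{} contains the path
\[
L.X\cap S.X\;\longrightarrow\;S.Z\;\longrightarrow\;L.Y\cap S.Y,
\]
inherited from $S.X\to S.Z\to S.Y$. It joins $\overline{\bm X}$ to $\overline{\bm Y}$, has no collider and avoids $\overline{\bm Z}$, so it is open.
\end{proof}

This example does not depend on the bridge-burning rule. It also has faithful distributions: give each post an independent copy of a linear Gaussian chain with nonzero coefficients.

\begin{proposition}\label{prop:unsound}
The \sagg{} is not sound for relational $\sigma$-separation.
\end{proposition}

\begin{proof}
Take the single dependency $D.X\to[\Post].Y$ with $D=[\Post,\Shares,\User,\Shares,\Post]$, and the query $\bm X=\{L.X\}$, $\bm Y=\{L.Y\}$, $\bm Z=\emptyset$. In $s_0$, both posts $i,j$ lie in $L|_b$, and $i.X\to j.Y$ is a ground edge. So relational $\sigma$-separation fails.

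Every edge of the \sagg{} leads from an $X$-node to a $Y$-node. An open path from $\overline{\bm X}$ to $\overline{\bm Y}$ has no collider, so it is a single edge. At least one of its ends is a relational variable. This requires a path $Q$ that equals $L$ or can intersect $L$, with $Q\in\ext(L,D)$ or $L\in\ext(Q,D)$. Since $\Likes$ does not occur in $D$, the first case forces $k=0$ and the second forces $k=4$. In both,
\[
Q=[\User,\Likes,\Post,\Shares,\User,\Shares,\Post].
\]
But $L$ is a proper prefix of $Q$, so by \eqref{eq:burn} their terminal sets never meet. Thus $\overline{\bm X}$ and $\overline{\bm Y}$ are $\sigma$-separated.
\end{proof}

The Claim covers acyclic models, so these examples refute it. To make them cyclic, add two new attributes with $[\Post].V\rightleftarrows[\Post].W$, which changes neither argument. Both examples also apply to the revised AGG of \citet{lee}. That revision adds no edges, and it keeps the two edges of Proposition~\ref{prop:incomplete} because $s_0$ realizes them.

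\subsection{Type Graph}

The examples suggest two repairs. Each ground node should have exactly one representative, and each ground edge should be represented.

Fix $h\le\infty$, a skeleton $s$ and a base item $b$ of class $B$. The \emph{profile} $\pi(i)$ of an item $i$ is the set of relational paths $P$ with at most $h$ hops such that $i\in P|_b$. A \emph{forced step} leads from a relationship instance to one of its entities, or from an entity to an adjacent instance of a relationship in which its class has cardinality \textsc{one}. A forced step is determined by its origin and the class of its target. The \emph{closure} $\cl(i)$ consists of $i$ and all items reachable from it by forced steps. We regard closures as subgraphs of $s$ in which each item is labeled by its class and profile.

\begin{definition}[Type Graph]
The \emph{type} $t(i)$ is the isomorphism class of the labeled graph $\cl(b)\cup\cl(i)$ with $b$ and $i$ marked. The \emph{type graph} $T$ is the union, over all admissible $s$ and all bases $b$, of the images of $GG_s$ under $i.X\mapsto t(i).X$. For a set $\bm W$ of relational variables with at most $h$ hops,
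\[
\widehat{\bm W}=\{t(i).X: P.X\in\bm W\text{ for some }P\in\pi(i)\}.
\]
\end{definition}

If all cardinalities are \textsc{many} and $B$ is an entity class, the type of an entity is just its class and profile. In Section~\ref{sec:counter} with $h=2$, there are four types of post: liked only, shared only, both and neither. For finite $h$, the type graph is finite whenever closures have bounded size. This includes all schemas whose cardinalities are all \textsc{many}, as well as the user--post--media schema of \citet{ahsan22}.

\subsection{Soundness and Completeness}

A \emph{homomorphism} $f:G\to H$ is a map on nodes that sends edges to edges. Its image $f(G)$ consists of the images of the nodes and edges of $G$.

\begin{lemma}\label{lem:quotient}
Let $f:G\to H$ be a homomorphism and let $A,A',C$ be sets of nodes of $H$.
\begin{enumerate}
\item[(a)] If $f^{-1}A$ and $f^{-1}A'$ are $\sigma$-connected given $f^{-1}C$, then $A$ and $A'$ are $\sigma$-connected given $C$.
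\item[(b)] Suppose that the nonempty fibers of $f$ are the orbits of a finite group $\Gamma$ of automorphisms of $G$. If $f(G)$ contains a certificate connecting $A$ and $A'$ given $C$, then $f^{-1}A$ and $f^{-1}A'$ are $\sigma$-connected given $f^{-1}C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $u\reach v$ implies $f(u)\reach f(v)$, the image of an open walk satisfies (O1)--(O3).

(b) Each edge of $f(G)$ has a preimage, and $\Gamma$ can move either end of that preimage to any node of its fiber. Hence every walk in $f(G)$ lifts to $G$, starting from any preimage of its first node. Lift the open walk. Then (O1) is immediate, and (O2) follows by lifting the directed walk from each collider to $C$.

For (O3), let $u\to v$ be an edge of the lifted walk with $f(u)\in C$. Lift the directed walk from $f(v)$ to $f(u)$, starting at $v$. It ends at $gu$ for some $g\in\Gamma$, so $u\reach gu$. Applying powers of $g$, whose order $m$ is finite, gives
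\[
v\reach gu\reach g^2u\reach\cdots\reach g^mu=u.\qedhere
\]
\end{proof}

Our first application keeps the \sagg{} as it is.

\begin{theorem}\label{thm:bip}
Suppose that the schema consists of two entity classes and one many-to-many relationship between them, and that only entities have attributes. Then the Claim holds for every model, every entity perspective and $h=\infty$.
\end{theorem}

\begin{proof}
View a skeleton as a bipartite graph on its entities. From each entity class there is exactly one relational path with $2d$ hops. Rule \eqref{eq:burn} is breadth-first search, so the terminal set of this path consists of the entities at distance $d$. Let $P_p$ be the path from $B$ with $2p$ hops. There are no intersection variables. In the definition of $\ext$, odd $k$ produces the forbidden pattern $[E,R,E]$, and every even $k=2j$ is allowed. Hence a dependency from $X$ to $Y$ with $2d$ hops gives the edge $P_p.X\to P_q.Y$ exactly when
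\begin{equation}\label{eq:triangle}
p=q+d-2j\quad\text{for some integer }0\le j\le\min(q,d).
\end{equation}

\textbf{Soundness:} Walks from $\bm X|_b$ involve only entities in the component of $b$. For these, put $f(i.X)=P_{\operatorname{dist}(b,i)}.X$. The triangle inequality and bipartiteness give \eqref{eq:triangle} for every ground edge, so $f$ is a homomorphism. Since $f^{-1}\overline{\bm W}=\bm W|_b$ for every $\bm W$, Lemma~\ref{lem:quotient}(a) applies.

\textbf{Completeness:} Take a certificate in the \sagg. Use the hypercube as the skeleton: the entities are the subsets of $\{1,\dots,n\}$, classes are given by parity, $b=\emptyset$, and two sets are related if they differ in one element. It is admissible for $n\ge2$, and the fibers of $f$ are the orbits of the symmetric group. To realize \eqref{eq:triangle}, take a set $y$ of size $q$ and form $x$ by removing $j$ elements and adding $d-j$ new ones. This is possible when $n\ge q+d$. For large $n$ the image of $f$ therefore contains the certificate, and Lemma~\ref{lem:quotient}(b) applies.
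\end{proof}

For general schemas we will glue skeletons together. Rule \eqref{eq:burn} can destroy a ground edge when a skeleton grows, and the next assumption prevents this. It restricts individual dependencies and places no bound on the cycles that they form. The running example of \citet{ahsan22} and both of our counterexamples satisfy it.

\begin{assumption}\label{asm:short}
The path of each dependency has at most four hops or repeats no class.
\end{assumption}

\begin{lemma}\label{lem:persist}
Under A\,\ref{asm:short}, an injective map between skeletons that preserves classes and adjacency sends ground edges to ground edges.
\end{lemma}

\begin{proof}
By \eqref{eq:burn}, $x\in D|_y$ means that there is a walk $y=i_0,\dots,i_d=x$ in the skeleton, with the classes of $D$, such that $i_k\notin[D_0,\dots,D_l]|_y$ whenever $l<k$. If no class repeats, these conditions are vacuous. Otherwise $d\le4$. The conditions with $l=0$ say that $i_k\ne y$. Because $[E,R,E]$ is forbidden, the only others have $k\in\{3,4\}$ and $l=k-2$, with $D_k=D_l$ a relationship class. In that case $[D_0,\dots,D_{k-3}]|_y$ is the single entity $i_{k-3}$, and, given $i_k\neq y$, the condition says that $i_k$ does not contain $i_{k-3}$. The map preserves all these conditions, since it is injective and sends the entities of an instance onto the entities of its image.
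\end{proof}

\begin{theorem}\label{thm:main}
Take any schema, any possibly cyclic model, any perspective and any $h\le\infty$. Let $\bm X,\bm Y,\bm Z$ be sets of relational variables with at most $h$ hops. If $\widehat{\bm X}$ and $\widehat{\bm Y}$ are $\sigma$-separated by $\widehat{\bm Z}$ in $T$, then $\bm X$ and $\bm Y$ are relationally $\sigma$-separated by $\bm Z$. Under A\,\ref{asm:short}, the converse also holds.
\end{theorem}

\begin{proof}
\textbf{Soundness:} The map $i.X\mapsto t(i).X$ is a homomorphism from $GG_s$ to $T$, and the preimage of $\widehat{\bm W}$ is $\bm W|_b$. Apply Lemma~\ref{lem:quotient}(a).

\textbf{Completeness:} Take a certificate in $T$. For each of its nodes and edges, choose an admissible skeleton and a base that produce it. A type determines the type of its base, and the certificate is connected, so all these bases have the same type. After renaming, the chosen skeletons share the base $b$ and the labeled closure $K=\cl(b)$, and their other entities have names in a set $\{1,\dots,n\}$ disjoint from $K$. The symmetric group $\Gamma$ on this set acts by renaming. Let $\mathcal F$ be the finite family of all renamings of the chosen skeletons.

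For an item $i$ of $s\in\mathcal F$, put
\[
e_s(i)=(i,\cl_s(i)),
\]
where the closure keeps its names and labels. Let $U$ have these pairs as items, with the images of adjacent items declared adjacent. Each $e_s$ is injective. Each item $u=e_s(i)$ carries the class of $i$ and the label $\pi(u)=\pi_s(i)$.

\emph{Step 1: $U$ is an admissible skeleton.} If a forced step leads from $i$ to $j$ in $s$, then $e_s(j)$ is determined by $e_s(i)$ and the class of $j$. Hence each relationship item of $U$ has exactly one entity of each required class, and the cardinalities are respected. Such an item $e_s(r)$ is also determined by its class and its entities, since these give $r$, the rest of its closure and, by \eqref{eq:burn}, its profile. Degrees do not decrease under $e_s$, so $U$ is admissible.

\emph{Step 2: the labels are the profiles in $U$.} Let $b^*=(b,K)$. We show by induction on $P$, up to $h$ hops, that $u\in P|_{b^*}$ if and only if $P\in\pi(u)$. For $P=[B]$, both sides say $u=b^*$. Otherwise let $P^-$ be $P$ without its last class. Both sides fail if $u$ has the wrong class or if $\pi(u)$ contains a proper prefix of $P$. In the remaining case, $u\in P|_{b^*}$ if and only if $u$ has a neighbor $v$ with $P^-\in\pi(v)$. If $P\in\pi(u)$, any skeleton that produces $u$ supplies such a neighbor. Conversely, an adjacent pair $u,v$ comes from a single $s\in\mathcal F$, and \eqref{eq:burn} in that skeleton gives $P\in\pi(u)$.

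\emph{Step 3: types are orbits.} The group acts on $U$ by $g\,e_s(i)=e_{gs}(gi)$. The type $t_s(i)$ is determined by $K$ and $e_s(i)$, and it is constant on orbits. Conversely, suppose $t_s(i)=t_{s'}(j)$. The isomorphism between the marked graphs fixes $b$, so it fixes $K$ pointwise, by uniqueness of forced steps. On the other entities it is a partial injection of $\{1,\dots,n\}$. Extend it to $g\in\Gamma$. Then $g\,e_s(i)=e_{s'}(j)$.

Now let $G=\bigcup_{s\in\mathcal F}e_s(GG_s)$, on which $\Gamma$ acts by automorphisms. By Step~3, the map $e_s(i).X\mapsto t_s(i).X$ is a homomorphism from $G$ to $T$ whose nonempty fibers are the orbits. Its image contains the certificate. By Step~2, the preimage of $\widehat{\bm W}$ is $\bm W|_{b^*}$. Lemma~\ref{lem:quotient}(b) gives a walk in $G$ from $\bm X|_{b^*}$ to $\bm Y|_{b^*}$ that is open given $\bm Z|_{b^*}$. By Lemma~\ref{lem:persist}, $G$ is a subgraph of $GG_U$, so the walk is open in $GG_U$.
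\end{proof}

Appendix~\ref{app:scope} shows that ``four'' cannot be replaced by ``five'' in A\,\ref{asm:short}, and that Theorem~\ref{thm:bip} fails if relationships have attributes.

\section{Conclusion}

The \sagg{} is neither sound nor complete for relational $\sigma$-separation, and the degree assumption does not repair it. A ground node can have several representatives in it, and a ground edge between two queried sets can be missing from it. When the lifted graph is a homomorphic image of the ground graphs, soundness is immediate, and completeness reduces to finding one finite symmetric skeleton. We gave such a skeleton for the original graph over a single relationship, and for the type graph under A\,\ref{asm:short}. Whether some finite lifted graph is exact for arbitrary dependencies under bridge burning is left open.

\appendix

\section{Walks and Paths}\label{app:walk}

A shortest open walk $v_0,\dots,v_m$ between two given nodes is a path. Suppose instead that $v_k=v_l$ with $k<l$, and delete the portion between these positions. Conditions (O1) and (O3) persist, and (O2) needs checking only if the splice is a collider. In that case, let $j\ge k$ be least such that the edge after $v_j$ on the original walk points into $v_j$. Such a $j\le l$ exists. Then $v_j$ is a collider of the original walk and $v_k\reach v_j$, so (O2) holds at the splice. The shorter walk is open, a contradiction.

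\section{Scope of the Theorems}\label{app:scope}

\subsection{Relationship Attributes}

Proposition~\ref{prop:incomplete} shows that Theorem~\ref{thm:bip} fails with a second relationship. It also fails with the single relationship $\Likes$ if that class has attributes. Take the dependency $D.X\to[\Likes].Y$ with $D=[\Likes,\User,\Likes]$, and let $P=[\User,\Likes,\Post,\Likes]$. There are no intersection variables and $P\notin\ext(P,D)$, so the empty set $\sigma$-separates $P.X$ from $P.Y$ in the \sagg. Now let two users each like the same two posts, and let $b$ be the first user. Both likes of the second user lie in $P|_b$, and a ground edge joins $X$ of one to $Y$ of the other.

\subsection{Dependencies With Five Hops}

Use the classes of Section~\ref{sec:counter}, with $B=\Shares$, $h=0$ and the dependencies
\begin{align*}
[\Post,\Likes,\User,\Shares,\Post,\Shares].X&\to[\Post].Y,\\
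[\Shares,\User,\Likes,\Post].Y&\to[\Shares].W.
\end{align*}
Write $b=(u,p)$. A path from $b.X$ to $b.W$ that is open given $\emptyset$ must have the form $b.X\to q.Y\to b.W$. The second edge says that $u$ likes $q$. The first dependency path, started at $q$, then reaches $b$ after three hops, so \eqref{eq:burn} rules out the first edge. Hence $[\Shares].X$ and $[\Shares].W$ are relationally $\sigma$-separated by $\emptyset$.

In $T$, however, all bases have one type, and so do all posts $q\ne p$. The second edge occurs in $s_0$. The first occurs in the admissible skeleton where $u$ shares $p$ and $q$, while a second user likes both posts and shares $p$. So $T$ contains an open path and is not complete for this model.

\subsection{Computing the Type Graph}

Suppose that $h$ is finite, all cardinalities are \textsc{many}, A\,\ref{asm:short} holds and all skeletons are admissible. Given a ground edge, keep the entities in $\cl(b)$ and in the closures of the items on its walk from the proof of Lemma~\ref{lem:persist}. Merge any other entities that have equal class and profile. Relationship instances that become equal have equal profiles by \eqref{eq:burn}, and the induction of Step~2 shows that all profiles are unchanged. The conditions in the proof of Lemma~\ref{lem:persist} involve only items that were kept, so the edge survives, with the same types at its ends. A node is treated in the same way, with a walk of length zero. The number of remaining entities is bounded in terms of the model and $h$, so $T$ can be computed by inspecting finitely many skeletons. We make no claim about efficiency.

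\end{document}
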